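\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\def\P{{\mathsf P}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\e}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Han--Costa Theorem\\
for Broadcasting Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the Han--Costa sufficient condition, in the form
due to Minero and Kim, for sending two correlated memoryless sources
losslessly over a two-receiver memoryless broadcast channel. All alphabets
are finite. The condition is first rewritten in terms of conditional
entropies, from which the three rates of a random code can be read off. The
code is obtained by deleting sequences at random. Its encoder and decoders
are analyzed together, using the inequality $1/z\ge 2-z$, the union bound,
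and the weak law of large numbers. The proof needs no typical sets, covering
or packing lemma, random binning theorem, or Fourier--Motzkin elimination.
The cardinality bound on the common auxiliary random variable is also proved.
\end{abstract}

\section{Introduction}

Consider a sender who observes $n$ independent copies of a pair
$(S_1,S_2)\sim p(s_1,s_2)$ and has $n$ uses of a discrete memoryless
broadcast channel (DM-BC) $p(y_1,y_2|x)$. A code consists of an encoder,
which assigns an input $X^n$ to $(S_1^n,S_2^n)$, and two decoders, the $j$th
of which forms an estimate $\hat S_j^n$ from $Y_j^n$. The sources can be
\emph{reliably transmitted} if, for some sequence of codes,
\[
\P\{\hat S_1^n\ne S_1^n \text{ or } \hat S_2^n\ne S_2^n\}\to 0
\quad\text{as } n\to\infty .
\]
All alphabets, including those of auxiliary random variables, are finite,
and logarithms are to base $2$.

Han and Costa~\cite{HanCosta} found a sufficient condition for reliable
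transmission, later corrected by Kramer and Nair~\cite{KramerNair}. Minero
and Kim~\cite{MineroKim} put it in an equivalent form that makes no reference
to the common part of the sources. The condition contains Marton's inner
bound for independent messages~\cite{Marton} and the Gray--Wyner region for
noiseless links~\cite{Gray}. We are concerned only with sufficiency. Even for
independent messages, Marton's bound has recently been shown not to be tight
in general~\cite{HuangLiuLiu}.

The proof of Minero and Kim uses joint typicality, a multivariate covering
lemma, and a computer-aided Fourier--Motzkin elimination; a textbook account
is in~\cite[Ch.~14]{ElGamalKim}. The shortest earlier route known to us is the
random binning method of Yassaee, Aref, and Gohari~\cite{OSRB,NAOSRB}, who
applied it to the lossy version of the problem. It rests on the Slepian--Wolf
theorem and on a theorem about the near independence of bin indices. For
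independent messages, there are also proofs of Marton's bound through
Jensen's inequality~\cite{OneShot} and the Poisson matching
lemma~\cite{LiAnantharam}.

This paper proves the theorem of Minero and Kim in about a page, without
quoting any coding theorem. Two observations make this possible. First, when
the hypothesis is written in terms of conditional entropies, it displays a
suitable choice of rates, so there are no rates to eliminate. Second, if the
codebook is generated by deleting sequences independently, then the operating
distribution of the code differs from the i.i.d.\ one, on the surviving
sequences, only by a normalizing factor. A tangent-line bound on this factor
leaves two elementary expectations to compute.

The argument borrows from the works just mentioned. The nested structure of
our codebook, and the entropy constraints that its rates satisfy, are those
of a single bin in~\cite{OSRB}. The encoder is a likelihood
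encoder~\cite{OneShot,CuffSong}. Conditioning on the selected codeword and
treating the normalizing factor by convexity is the technique
of~\cite{OneShot}. Our contribution is the explicit choice of rates and the
reduction of the whole proof to one direct estimate.

Section~II states the theorem, and Section~III rewrites its hypothesis. The
code is constructed and analyzed in Section~IV. Section~V compares the proof
with earlier ones. The appendices contain a chain rule computation and the
proof of the cardinality bound.

\section{The Coding Theorem of Han and Costa}

We prove the theorem in the form given in~\cite[Theorem~2]{MineroKim}.

\begin{thm}[\cite{HanCosta,KramerNair,MineroKim}]
\label{thm:main}
Suppose that some pmf $p(u_0,u_1,u_2,x|s_1,s_2)$ satisfies
\begin{align}
H(S_1) &< I(U_0,U_1,S_1;Y_1)-I(U_0,U_1;S_2|S_1), \label{eq:c1}\\
H(S_2) &< I(U_0,U_2,S_2;Y_2)-I(U_0,U_2;S_1|S_2), \label{eq:c2}\\
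H(S_1,S_2) &< I(U_0,U_1,S_1;Y_1)+I(U_2,S_2;Y_2|U_0) \nonumber\\
 &\quad -I(U_1,S_1;U_2,S_2|U_0), \label{eq:c3}\\
H(S_1,S_2) &< I(U_1,S_1;Y_1|U_0)+I(U_0,U_2,S_2;Y_2) \nonumber\\
 &\quad -I(U_1,S_1;U_2,S_2|U_0), \label{eq:c4}\\
H(S_1,S_2) &< I(U_0,U_1,S_1;Y_1)+I(U_0,U_2,S_2;Y_2) \nonumber\\
 &\quad -I(U_1,S_1;U_2,S_2|U_0)-I(S_1,S_2;U_0). \label{eq:c5}
\end{align}
Then reliable transmission of $(S_1,S_2)$ over the DM-BC $p(y_1,y_2|x)$ is
possible. Moreover, whenever such a pmf exists, there is one with
\[
|\mathcal U_0|\le |\mathcal S_1||\mathcal S_2|
\min\{|\mathcal X|,\,|\mathcal Y_1||\mathcal Y_2|\}+4 .
\]
\end{thm}

The corrected condition of Han and Costa is obtained by writing $(U_0,K)$ for
$U_0$ in \eqref{eq:c1}--\eqref{eq:c5}, where $K=f(S_1)=g(S_2)$ is the common
part of the sources.

\section{An Entropy Characterization}

Throughout, $j$ ranges over $\{1,2\}$. Group the random variables as
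\begin{gather*}
S=(S_1,S_2),\qquad Y=(Y_1,Y_2),\\
W=U_0,\qquad V_j=(U_j,S_j),\qquad T=(W,V_1,V_2).
\end{gather*}
The encoder will select a sequence of triples $T$, and decoder~$j$ will
recover the corresponding sequence of pairs $(W,V_j)$, which contains its
source. Put
\begin{align*}
d_j&=H(W,V_j|Y_j),\\
m&=\min\{H(W|S),\,H(W|Y_1),\,H(W|Y_2)\}.
\end{align*}

\begin{prop}
\label{prop:entropy}
A pmf satisfies \eqref{eq:c1}--\eqref{eq:c5} if and only if
\begin{align}
d_j&<H(W,V_j|S),\qquad j=1,2, \label{eq:e1}\\
d_1+d_2-m&<H(T|S). \label{eq:e2}
\end{align}
\end{prop}
\begin{IEEEproof}
This follows from the chain rule; the computation is in Appendix~A.
\end{IEEEproof}

\emph{Remark 1:} The common part $K$ is a function of each of $S$, $V_1$, and
$V_2$. Replacing $W$ by $(W,K)$ therefore affects only $m$ in
\eqref{eq:e1}--\eqref{eq:e2}, and cannot decrease it. This reproves the
equivalence of the two forms of the
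condition~\cite[Proposition~3]{MineroKim}.

\section{Proof of Theorem~\ref{thm:main}}

Fix a pmf satisfying \eqref{eq:e1} and \eqref{eq:e2}. We construct a random
code and show that its average probability of error vanishes. The cardinality
bound is not used in this argument and is proved in Appendix~B.

\emph{Choice of rates}: Take $\e>0$ so small that \eqref{eq:e1} and
\eqref{eq:e2} remain true with $3\e$ added on the left, and set
\begin{equation}
\label{eq:rates}
r_0=\max\{m-\e,0\},\qquad r_j=d_j+\e-r_0 .
\end{equation}
Then $m-\e\le r_0\le m$, and
\begin{equation}
\label{eq:check}
\begin{gathered}
r_0<H(W|S)\quad\text{or}\quad r_0=0,\\
H(W,V_j|Y_j)<r_0+r_j<H(W,V_j|S),\\
r_j>d_j-H(W|Y_j)=H(V_j|W,Y_j),\\
r_0+r_1+r_2\le d_1+d_2-m+3\e<H(T|S).
\end{gathered}
\end{equation}
In particular, the three rates are nonnegative. Let $q_i=2^{-nr_i}$ for
$i=0,1,2$, and let $q=q_0q_1q_2$.

In the rest of this section, $s,w,v_j,t,x,y_j,y$ denote sequences of length
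$n$. The letter $p$ denotes the $n$-fold product of the joint pmf of
$(S,T,X,Y)$, together with its marginals and conditionals.

\emph{Random codebook generation}: Toss a coin for every $w$, for every pair
$(w,v_1)$, and for every pair $(w,v_2)$. All tosses are independent, and the
three kinds of coin show heads with probabilities $q_0$, $q_1$, and $q_2$,
respectively. A pair $(w,v_j)$ is \emph{kept} if its own coin and the coin of
$w$ both show heads. A triple $t=(w,v_1,v_2)$ is \emph{kept} if $(w,v_1)$ and
$(w,v_2)$ are both kept, which happens with probability $q$.

\emph{Encoding}: Given $s$, the encoder samples from $p(t|s)$ restricted to
the kept triples. That is, it selects a kept $t$ with probability
$p(t|s)/(qZ(s))$, where
\[
Z(s)=\frac1q\sum_{t'\text{ kept}}p(t'|s).
\]
It then sends $x$ drawn from $p(x|s,t)$. If $Z(s)=0$, it sends a fixed
sequence.

\emph{Decoding}: Given $y_j$, decoder $j$ selects a kept pair $(w,v_j)$ that
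maximizes $p(w,v_j|y_j)$, and outputs the source sequence contained in $v_j$.
Ties and undefined cases are settled by any fixed rule.

\emph{Analysis of the probability of error}: Let $D(t,y)=1$ if, on inputs
$y_1$ and $y_2$, the decoders select the two pairs of $t$, and let $D(t,y)=0$
otherwise. Both $D$ and $Z$ are functions of the coins. Write $\P_t$ and
$\E_t$ for probability and expectation given that $t$ is kept. This
conditioning sets three coins to heads and does not affect the others.

For given coins and a kept $t$, the probability that the source is $s$, the
encoder selects $t$, and the channel outputs $y$ equals $p(s,t,y)/(qZ(s))$.
If also $D(t,y)=1$, both estimates are correct. Since $t$ is kept with
probability $q$, the probability of error $P_e$, averaged over the coins,
satisfies
\begin{equation}
\label{eq:success}
1-P_e\ \ge\ \sum_{s,t,y}p(s,t,y)\,\E_t\!\left[\frac{D(t,y)}{Z(s)}\right].
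\end{equation}
Here we consider only $(s,t,y)$ with $p(s,t,y)>0$, so that $Z(s)>0$ whenever
$t$ is kept.

\begin{lem}
\label{lem:main}
The expectation in \eqref{eq:success} is at least $1-\Delta(s,t,y)$, where
\begin{align*}
\Delta(s,t,y)&=\Bigl(\frac1{q_0}-1\Bigr)p(w|s)
 +\sum_{j}\frac{p(w,v_j|s)}{q_0q_j}+\frac{p(t|s)}{q}\\
&\quad+2\sum_{j}\left(\frac{q_0q_j}{p(w,v_j|y_j)}
 +\frac{q_j}{p(v_j|w,y_j)}\right).
\end{align*}
\end{lem}

\begin{IEEEproof}
Since $D\in\{0,1\}$ and $1/z\ge2-z$ for $z>0$, we have $D/Z\ge 2D-Z$. Hence
\begin{equation}
\label{eq:tangent}
\E_t[D/Z]\ \ge\ 2-\E_t[Z]-2\,\P_t\{D=0\}.
\end{equation}

Given that $t$ is kept, a triple $t'$ needs heads only on the coins that it
does not share with $t$. Thus
\[
\frac{\P_t\{t'\text{ kept}\}}{q}=
\begin{cases}
1 & \text{if } w'\ne w,\\
1/q_0 & \text{if $t',t$ agree in $w$ only},\\
1/(q_0q_j) & \text{if they agree in $w,v_j$ only},\\
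1/q & \text{if } t'=t.
\end{cases}
\]
Multiplying by $p(t'|s)$ and summing over $t'$ gives
\begin{align}
\E_t[Z]&\le 1-p(w|s)+\frac{p(w|s)}{q_0}\nonumber\\
&\quad+\sum_j\frac{p(w,v_j|s)}{q_0q_j}+\frac{p(t|s)}{q}. \label{eq:enc}
\end{align}

Decoder $j$ can miss the kept pair $(w,v_j)$ only if another pair with
$p(w',v_j'|y_j)\ge p(w,v_j|y_j)$ is kept. Because probabilities sum to one,
there are at most $1/p(w,v_j|y_j)$ such pairs, and at most $1/p(v_j|w,y_j)$
of them have $w'=w$. Under $\P_t$, each is kept with probability $q_0q_j$ if
$w'\ne w$, and with probability $q_j$ if $w'=w$. By the union bound,
\begin{equation}
\label{eq:dec}
\P_t\{D=0\}\le\sum_j\left(\frac{q_0q_j}{p(w,v_j|y_j)}
 +\frac{q_j}{p(v_j|w,y_j)}\right).
\end{equation}
Substituting \eqref{eq:enc} and \eqref{eq:dec} into \eqref{eq:tangent} proves
the lemma.
\end{IEEEproof}

The expectation in \eqref{eq:success} is also nonnegative. Therefore
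\begin{equation}
\label{eq:final}
P_e\le \E\bigl[\min\{1,\Delta(S^n,T^n,Y^n)\}\bigr],
\end{equation}
where $(S^n,T^n,Y^n)$ has the i.i.d.\ distribution $p$.

By the weak law of large numbers, $-\frac1n\log p(A^n|B^n)\to H(A|B)$ in
probability for any groups $A,B$ of our random variables. By
\eqref{eq:check}, each term of $\Delta$ then tends to zero in probability.
(When $r_0=0$, the first term is identically zero.) Hence $P_e\to0$ by bounded
convergence.

Finally, for each $n$, fix an outcome of the coins whose probability of error
is at most $P_e$. This fixes the decoders. For each $s$, replace the random
channel input by one that minimizes the conditional probability of error. The
resulting deterministic code has probability of error at most $P_e$, which
proves the sufficiency of \eqref{eq:c1}--\eqref{eq:c5}.\hfill\IEEEQED

\section{Discussion}

The proof in~\cite{MineroKim} derives seven covering constraints from a
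variance computation and four decoding constraints from typicality estimates.
It eliminates the rates by computer, and then removes three surplus
inequalities by enlarging the auxiliary random variables. Here
Lemma~\ref{lem:main} replaces the first two steps, and
formula~\eqref{eq:rates} replaces the last two. That formula also explains
why there are three conditions on $H(S_1,S_2)$. The coin of $w$ removes
competitors at both decoders but restricts the encoder only once, so $r_0$ is
taken essentially equal to $m$. Conditions \eqref{eq:c3}--\eqref{eq:c5}
correspond to the three entropies in the definition of $m$.

The binning method of~\cite{OSRB,NAOSRB} first shows that the bin indices are
nearly uniform and independent of the source, and that Slepian--Wolf decoding
succeeds. It then transfers the error bound from a source coding protocol to
the actual one in total variation. Our proof needs neither the independence
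theorem nor the second protocol, because \eqref{eq:success} concerns the
actual code and is already an average over the i.i.d.\ distribution. All that
remains of covering is the four-case computation \eqref{eq:enc}. It is a
second moment bound in conditional form, and it is applied to one $(s,t,y)$
at a time, so no truncation to a typical set is required.

In joint source--channel coding, the selected codeword depends on the entire
codebook. The competing codewords are therefore not independent of the
channel output, and a typicality proof needs a separate argument to deal with
this~\cite{MineroLimKim}. As in~\cite{OneShot}, the dependence here is
confined to the factor $1/Z(s)$, which \eqref{eq:tangent} separates from the
decoding event.

\appendices

\section{Proof of Proposition~\ref{prop:entropy}}

By the chain rule,
\[
H(S_1)+I(U_0,U_1;S_2|S_1)=I(W,V_1;S).
\]
Thus \eqref{eq:c1} reads $I(W,V_1;S)<I(W,V_1;Y_1)$, which is \eqref{eq:e1}
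for $j=1$. In the same way, \eqref{eq:c2} is \eqref{eq:e1} for $j=2$.

Next, let
\begin{align*}
G&=I(W,V_1;Y_1)+I(W,V_2;Y_2)\\
&\quad-I(V_1;V_2|W)-H(S).
\end{align*}
Conditions \eqref{eq:c3}, \eqref{eq:c4}, and \eqref{eq:c5} say that
$G>I(W;O)$ for $O=Y_2$, $Y_1$, and $S$, respectively. We have
\begin{align*}
I(W,V_j;Y_j)&=H(W,V_j)-d_j,\\
I(V_1;V_2|W)&=H(W,V_1)+H(W,V_2)\\
&\quad-H(T)-H(W).
\end{align*}
Also $H(T)-H(S)=H(T|S)$, since $T$ determines $S$. It follows that
\[
G=H(W)+H(T|S)-d_1-d_2 .
\]
Hence $G>I(W;O)$ is equivalent to $d_1+d_2-H(W|O)<H(T|S)$. Requiring this for
all three choices of $O$ is \eqref{eq:e2}.

\section{Proof of the Cardinality Bound}

We use the usual convexity argument (cf.~\cite[App.~C]{ElGamalKim}).
Lower-case letters now denote single symbols. By
Proposition~\ref{prop:entropy}, the hypothesis says that five quantities
$F_1,\dots,F_5$ are positive, namely
\begin{align*}
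&H(W,V_j|S)-d_j, && j=1,2,\\
&H(T|S)+H(W|O)-d_1-d_2, && O=S,Y_1,Y_2.
\end{align*}
Every entropy here has the form
\[
H(W,A|O)=H(W)+H(A,O|W)-H(O),
\]
with $O\in\{S,Y_1,Y_2\}$ and $A$ possibly empty. The terms $H(W)$ cancel in
each $F_k$, so
\[
F_k=c_k+\sum_w p(w)f_k(w).
\]
Here $c_k$ is a linear combination of $H(S)$, $H(Y_1)$, and $H(Y_2)$, and
$f_k(w)$ depends only on the conditional pmf of the other variables given
$W=w$.

Let $B$ be whichever of $(S,X)$ and $(S,Y_1,Y_2)$ has the smaller alphabet
$\mathcal B$. Consider the nonnegative vectors $\lambda$, indexed by the
support of $W$, such that
\begin{align*}
\sum_w\lambda(w)p(b|w)&=p(b), && b\in\mathcal B,\\
\sum_w\lambda(w)f_k(w)&=\sum_w p(w)f_k(w), && k=1,\dots,4.
\end{align*}
Summing over $b$ shows that each such $\lambda$ is a pmf. These vectors thus
form a bounded polytope, which contains $p(w)$. Choose a vertex $\lambda$
that maximizes $\sum_w\lambda(w)f_5(w)$. Since there are $|\mathcal B|+4$
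equations, this vertex has at most $|\mathcal B|+4$ nonzero coordinates.

Under the pmf $\lambda(w)\,p(s,u_1,u_2,x|w)\,p(y_1,y_2|x)$, the distribution
of $B$ is unchanged, and hence so are those of $S$, $Y_1$, and $Y_2$.
Therefore $F_1,\dots,F_4$ are unchanged and $F_5$ does not decrease. This pmf
satisfies \eqref{eq:c1}--\eqref{eq:c5} for the same sources and channel, with
$|\mathcal U_0|\le|\mathcal B|+4$.

\end{document}
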